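# Bandlimited Fields That Locate Their Own Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor reads a periodic field with $b$ harmonics at about $n$ unknown locations, generated by a renewal process. Existing estimates have mean-squared error $O(1/n)$, and this bound does not improve when the measurement noise is removed. This work asks *which fields can be estimated faster*. For noiseless samples and a smooth spacing density, the local minimax error at a nonconstant field is $o(1/n)$ if and only if the field has $b$ peaks, the most that its bandwidth allows.

If such a field has nonzero slope at the start of the path, the optimal error under noise of variance $\sigma^2$ has order $\sigma/n+n^{-2}$. Up to translation, it has order $\sigma^{3/2}/n+n^{-4}$. For every field and every $\sigma>0$, the exact optimal constant in front of $1/n$ is also found. Its limit as $\sigma\to0$ is a sum with one term for each critical point that is missing from the real line.

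## I. Introduction

Consider a sensor that moves along $[0,1]$ and records a bandlimited field, with no record of where each reading was taken. Kumar [1] showed that treating the readings as equally spaced gives distortion $O(1/n)$. Part of this distortion comes from noise. The rest comes from the drift of the true locations, which is of order $n^{-1/2}$ and persists with a perfect instrument.

The drift does not affect all features of the field equally. It moves a peak but leaves its height unchanged. A field with $b$ harmonics has $2b+1$ degrees of freedom. If it has $b$ peaks, then its peaks, its troughs and its initial value supply $2b+1$ numbers that are insensitive to drift. This work shows that this count decides whether the rate $1/n$ can be improved. The main results are as follows.

1) For every field $g$, every spacing law and every $\sigma>0$, the optimal local distortion is asymptotic to $\kappa(g,\sigma)/n$, with $\kappa$ given in (3). It is approached by using Fourier coefficients *outside* the band. The estimate of [1] is strictly suboptimal for every nonconstant field (Theorem 3.1 and Remark 1).

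2) The floor $\kappa(g,0)$ is computed. It vanishes exactly when $g$ has $2b$ real critical points, and then the order of $\kappa(g,\sigma)$ is found for every pattern of multiplicities (Theorem 4.1). The criterion of $b$ peaks follows (Corollary 4.2).

3) For a smooth spacing density, the optimal orders are those below, uniformly in $0\le\sigma\le1$ (Theorems 4.1 and 5.1). The two rows cover Lebesgue-almost every field.

| Field | Distortion | Distortion up to translation |
|---|---|---|
| fewer than $2b$ real critical points | $1/n$ | $1/n$ |
| $b$ peaks and $g'(0)\ne0$ | $\sigma/n+n^{-2}$ | $\sigma^{3/2}/n+n^{-4}$ |

*Prior art:* The closest works are [1] and [2]. The first asks whether its distortion is optimal. It also suggests the Brownian bridge as a model of the drift and exploits the exchangeability of the spacings, and both ideas are used below. The second obtains $O(1/n)$ and a central limit theorem from noiseless, ordered, uniformly placed samples. The upper bound has been extended to autoregressive spacings and time-varying fields [3], [4]. Unknown locations on a known grid are treated in [5], and a deterministic algorithm for ordered samples is given in [6].

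Cramér–Rao bounds for independent jitter appear in [7]. Excess bandwidth has been used to calibrate timing skews [8]. Warps that preserve bandlimitedness have been studied in connection with Clark's conjecture [9]. The parametrization of polynomials with only real critical points by their critical values is classical: see Davis [10], the differential-equation approach of [11], and Arnold [12] for the trigonometric case. To my knowledge, the rates faster than $1/n$ under renewal sampling, the criterion for them, and the exact constant are new.

*Notation:* The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Positive constants $c,C$ may depend on $b$, the set of fields considered and the spacing law, but not on $n$ or $\sigma$. The symbol $\asymp$ means equality up to such constants. Throughout, $\chi$ is a fixed smooth even function with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.

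*Organization:* Section II gives the models. Sections III, IV and V establish the three results in turn. Section VI works out an example, and Section VII concludes. Detailed calculations are in the appendices.

## II. Field model, distortion, sampling process, and noise model

### A. Field model

Let $\mathcal T_b$ be the space of real trigonometric polynomials of period $1$ and degree at most $b$, where $b\ge1$ is known. Let $e_1,\dots,e_{2b+1}$ be an orthonormal basis, and let $P$ be the orthogonal projection onto $\mathcal T_b$.

For nonconstant $g\in\mathcal T_b$, the number of zeros of $g'$ in $[0,1)$, counted with multiplicity, is an even number $2r\le2b$. A *peak* is a strict local maximum. Thus $g$ has $b$ peaks per period exactly when $g'$ has $2b$ simple real zeros.

### B. Distortion criterion

Let $\mathcal U(g,\epsilon)=\{f\in\mathcal T_b:\|f-g\|\le\epsilon\}$. The difficulty of a particular field $g$ is measured by the local minimax distortion
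$$D_n(g,\epsilon)=\inf_{\widehat G}\ \sup_{f\in\mathcal U(g,\epsilon)}\mathbb E_f\|\widehat G-f\|^2 .$$
The *shape distortion* $D_n^{\rm sh}(g,\epsilon)$ is defined in the same way with the loss $\min_s\|\widehat G-f(\cdot+s)\|^2$.

### C. Renewal sampling model

Let $\xi_1,\xi_2,\dots$ be i.i.d. and positive, with mean $1$, variance $\tau^2>0$ and all moments finite. Their law does not depend on the integer $n$. The locations and their number are
$$S_0=0,\qquad S_i=(\xi_1+\dots+\xi_i)/n,\qquad M=\max\{i:S_i\le1\}.$$
Bounded spacings, as in [1], and Poisson sampling are both allowed.

Some lower bounds need a smooth law. The law is called *regular* if it has a bounded density $p$ such that $\sqrt p\in C^1(0,\infty)$ and
$$\mathcal I:=\mathbb E\,\ell(\xi_1)^2<\infty,\qquad \ell(x)=1+xp'(x)/p(x).$$
Gamma laws with $\tau\le1$, including the exponential law, are regular. For them $\ell(x)=(1-x)/\tau^2$, so $\tau^2\mathcal I=1$. Scaled beta laws with large enough parameters are regular and bounded.

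### D. Measurement-noise model

When the field is $f$, the data are $M$ and
$$Y_i=f(S_i)+\sigma Z_i,\qquad 1\le i\le M.$$
Here $0\le\sigma\le1$, and the $Z_i$ are independent standard normal variables, independent of the locations. The estimates below use at most $n$, $\sigma$ and $\tau$, and nothing else about the spacing law. The lower bounds hold even if that law is known.

## III. Optimal field estimation at a fixed noise level

Put $L(\psi)=M^{-1}\sum_{i=1}^MY_i\,\psi(i/M)$, with $L=0$ if $M=0$. The estimate of [1] is
$$\widetilde G=\sum_kL(e_k)\,e_k .$$
Any $\psi$ with $P\psi=e_k$ has the same inner product with the field as $e_k$ has. This freedom will be used to cancel drift.

Let $H$ be the Sobolev space of functions with $v'\in L^2$ and $v(0)=v(1)=0$, normed by $\|v\|_H=\|v'\|$. Define $A:H\to L^2$ by $Av=g'v$. With $\Psi(x)=\int_0^x\psi g'$ and a standard Brownian bridge $B$, integration by parts gives
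$$\|A^*\psi\|_H^2=\min_{a\in\mathbb R}\|\Psi-a\|^2=\operatorname{Var}\langle\psi,g'B\rangle. \tag{1}$$
Define
$$Q_{g,\sigma}(\psi)=\sigma^2\|\psi\|^2+\tau^2\|A^*\psi\|_H^2, \tag{2}$$
$$\kappa(g,\sigma)=\sum_{k=1}^{2b+1}\inf\{Q_{g,\sigma}(\psi):\psi\in L^2,\ P\psi=e_k\}. \tag{3}$$
For $N\ge b$, let $\psi_k[f]$ be the unique minimizer of $Q_{f,\sigma+1/N}$ over $\{\psi\in\mathcal T_N:P\psi=e_k\}$. It is found by solving a linear system. The proposed estimate is
$$\widehat G_N=\sum_kL\big(\psi_k[\widetilde G]\big)\,e_k .$$

**Theorem 3.1.** *Fix $\sigma\in[0,1]$ and any spacing law.*

*(a) The function $\kappa(\cdot,\sigma)$ is upper semicontinuous. For every compact $\mathcal K\subset\mathcal T_b$,*
$$\limsup_{N\to\infty}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal K}n\,\mathbb E_f\|\widehat G_N-f\|^2\le\max_{f\in\mathcal K}\kappa(f,\sigma).$$

*(b) If $\sigma>0$, then $\liminf_n nD_n(g,\epsilon)\ge\kappa(g,\sigma)$ for every $g$ and every $\epsilon>0$.*

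*Hence, for $\sigma>0$, both $\liminf_n nD_n(g,\epsilon)$ and $\limsup_n nD_n(g,\epsilon)$ tend to $\kappa(g,\sigma)$ as $\epsilon\to0$.*

*Proof:* Let $B_n$ be the step function equal to $\sqrt n\,(S_i-i/M)$ on the cell $((i-1)/M,i/M]$. Let $\zeta_n(\psi)=\sqrt n\,(L(\psi)-\langle f,\psi\rangle)$. Appendix A establishes two facts.

- **(F1)** Every moment of $\|B_n\|_\infty$ is bounded in $n$. One can couple $B_n$ with a bridge $B$, *independent of $M$*, so that $\|B_n-\tau B\|\to0$ in probability.
- **(F2)** For $\psi\in\mathcal T_N$, every moment of $\zeta_n(\psi)$ is bounded, uniformly in $n$, $\sigma$ and bounded $f$. If $f=f_n\to f_\infty$, then $\zeta_n(\psi)$ converges in law to $\mathcal N(0,Q_{f_\infty,\sigma}(\psi))$.

(a) Put $\kappa_N(f)=\sum_kQ_{f,\sigma+1/N}(\psi_k[f])$. These functions are continuous and decrease with $N$. Truncating the Fourier series of $\psi$ in (3) shows that their limit is $\kappa(f,\sigma)$. So $\kappa$ is upper semicontinuous, and $\max_{\mathcal K}\kappa_N\downarrow\max_{\mathcal K}\kappa$.

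Since $\langle f,\psi_k[\widetilde G]\rangle=\langle f,e_k\rangle$ exactly,
$$n\|\widehat G_N-f\|^2=\sum_k\zeta_n\big(\psi_k[\widetilde G]\big)^2 .$$
The map $\psi_k[\cdot]$ is continuous, and comparison with $e_k$ gives $\|\psi_k[f]\|\le C_N(1+\|f\|)$. Let $f_n\to f_\infty$ in $\mathcal K$. By (F2), $\psi_k[\widetilde G]\to\psi_k[f_\infty]$ in every moment. As $\zeta_n$ is linear on a finite-dimensional space, (F2) and uniform integrability give
$$n\,\mathbb E\|\widehat G_N-f_n\|^2\to\sum_kQ_{f_\infty,\sigma}(\psi_k[f_\infty])\le\kappa_N(f_\infty).$$
Compactness of $\mathcal K$ completes the proof of (a).

(b) Draw $f=g+h/\sqrt n$, where $h$ is centered Gaussian on $\mathcal T_b$ with covariance $\lambda I$. For an estimate $\widehat G$, put $\hat h=\sqrt n\,(P\widehat G-g)$. For every $T>0$,
$$\sup_{f\in\mathcal U(g,\epsilon)}n\,\mathbb E_f\|\widehat G-f\|^2\ge\mathbb E\min\{\|\hat h-h\|^2,T\}-T\,\mathbb P(\|h\|>\epsilon\sqrt n). \tag{4}$$

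Let $u=h+\tau g'B$, and let $\bar u_i$ be its average over the $i$th cell. Define surrogate data
$$Y_i^*=g(i/M)+M^{-1/2}\bar u_i+\sigma Z_i .$$
Given $h$, $B$ and the locations, $Y$ and $Y^*$ are Gaussian vectors with covariance $\sigma^2I$. The squared distance between their means is
$$\frac1M\sum_{i=1}^M\Big(\sqrt M\,\big[f(S_i)-g(i/M)\big]-\bar u_i\Big)^2 .$$
It tends to $0$ in probability, by (F1), $M/n\to1$ and the expansion
$$\sqrt n\,[f(S_i)-g(i/M)]=h(S_i)+g'(i/M)B_n(i/M)+O\big(\|B_n\|_\infty^2/\sqrt n\big).$$
So the total variation distance between the laws of $(h,M,Y)$ and $(h,M,Y^*)$ tends to $0$. Replacing $Y$ by $Y^*$ changes the right side of (4) by $o(1)$, uniformly over estimates.

The variables $M^{-1/2}(Y_i^*-g(i/M))$ have the law of the cell increments of
$$d\Xi=(h+\tau g'B)\,dx+\sigma\,dW,$$
where $W$ is a Brownian motion and $M$ is independent of $(h,B,W)$. Observing $\Xi$ is therefore at least as informative as observing $(M,Y^*)$.

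The noise in $\Xi$ has covariance operator $\Sigma=\sigma^2I+\tau^2AA^*$. Put $J=P\Sigma^{-1}P$, acting on $\mathcal T_b$. Given $\Xi$, the vector $h$ is Gaussian with covariance $(J+\lambda^{-1}I)^{-1}$. By Anderson's lemma [15, Lemma 8.5], its conditional mean minimizes the truncated loss. Letting $n$, $T$ and $\lambda$ tend to infinity, in that order, gives
$$\liminf_nnD_n(g,\epsilon)\ge\operatorname{tr}J^{-1}.$$
Finally, $Q_{g,\sigma}(\psi)=\langle\psi,\Sigma\psi\rangle$. Its minimum subject to $P\psi=e_k$ is attained at $\Sigma^{-1}J^{-1}e_k$ and equals $\langle e_k,J^{-1}e_k\rangle$. So $\operatorname{tr}J^{-1}=\kappa(g,\sigma)$. ∎

**Remark 1.** By (F2), $\widetilde G$ has the constant $\sum_kQ_{g,\sigma}(e_k)$. This exceeds $\kappa(g,\sigma)$ for every nonconstant $g$.

Indeed, equality would require $AA^*\mathcal T_b\subset\mathcal T_b$. Now $AA^*\psi=g'u$, where $-u''=g'\psi$ and $u(0)=u(1)=0$. Complexify, and let $\psi$ be the exponential of frequency $b$. Then $u$ is a multiple of $x(1-x)$ plus a trigonometric polynomial of top frequency $b+\deg g$. If $g'u$ is a trigonometric polynomial, that multiple must be zero. But then $g'u$ has top frequency $b+2\deg g>b$.

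## IV. Critical points and the distortion that remains without noise

A *warp* is a smooth map $\phi:\mathbb R\to\mathbb R$ with $\phi'>0$, $\phi(0)=0$ and $\phi(x+1)=\phi(x)+1$. The infinitesimal warps that keep $g$ in the band form the space
$$V_g=\{v\in H:g'v\in\mathcal T_b\}.$$

**Theorem 4.1.** *Let $g$ be nonconstant, with $2r$ real critical points counted with multiplicity.*

*(a) The space $V_g$ has dimension $2(b-r)$. For any $H$-orthonormal basis $(v_l)$ of $V_g$,*
$$\lim_{\sigma\to0}\kappa(g,\sigma)=\kappa(g,0)=\tau^2\sum_{l=1}^{2(b-r)}\|g'v_l\|^2 . \tag{5}$$

*(b) Let the spacing law be regular. For every $\epsilon>0$ and every sequence of noise levels, including $\sigma=0$,*
$$\liminf_nnD_n(g,\epsilon)\ge\frac{\kappa(g,0)}{\tau^2\mathcal I}.$$
*If $r<b$, then also $\liminf_nnD_n^{\rm sh}(g,\epsilon)>0$.*

*(c) Let $r=b$. Let $m_0\ge0$ be the order of vanishing of $g'$ at $0$, and let $m$ be the largest order of a zero of $g'$ in $(0,1)$. Then, as $\sigma\to0$,*
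$$\kappa(g,\sigma)\asymp\sigma^{1/(m_0+1)}+\sigma^{3/(m+1)} .$$

*Proof:* (a) List the real critical points $x_1,\dots,x_{2r}$ with repetition, and factor
$$g'=\omega q,\qquad\omega(x)=\prod_{j=1}^{2r}\sin\pi(x-x_j). \tag{6}$$
Here $\omega\in\mathcal T_r$, and $q\in\mathcal T_{b-r}$ has no real zero. Each $v\in V_g$ is bounded, so $g'v$ is divisible by $\omega$. Therefore
$$V_g=\{u/q:\ u\in\mathcal T_{b-r},\ u(0)=0\},$$
which has dimension $2(b-r)$.

The first equality in (5) is an exchange of two infima. For the second, note that $V_g$ is the orthogonal complement of $A^*(\mathcal T_b^\perp)$ in $H$. Hence
$$\inf_{P\psi=e_k}\|A^*\psi\|_H^2=\sum_l\langle A^*e_k,v_l\rangle_H^2=\sum_l\langle e_k,g'v_l\rangle^2 .$$
Summing over $k$ gives (5).

(b) An estimate can add noise to its own data, so it suffices to treat $\sigma=0$. There is nothing to prove if $r=b$. Choose the basis so that the functions $g'v_l$ are also orthogonal in $L^2$.

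Appendix C constructs fields $g_\theta\in\mathcal T_b$ and warps $\phi_\theta$, smooth in $\theta$ near $0\in\mathbb R^{2(b-r)}$, with $g_0=g$, $\phi_0=\mathrm{id}$ and
$$g_\theta\circ\phi_\theta=g,\qquad\partial_{\theta_l}g_\theta\big|_0=g'v_l,\qquad\partial_{\theta_l}\phi_\theta\big|_0=-v_l. \tag{7}$$
Under $g_\theta$, the readings are $g(U_i)$, where $U_i=\phi_\theta^{-1}(S_i)$. So the data are a fixed function of $U=(U_1,\dots,U_{M+1})$. By Lemma B.1, the Fisher information $I_l(\theta)$ of $U$ about $\theta_l$ is $n(\mathcal I+o(1))$, as $n\to\infty$ and $\theta\to0$.

The van Trees inequality [14] concerns a scalar parameter $t$, a likelihood that is $C^1$ in $t$ with centered score and information $I(t)$, and a $C^1$ prior density $\varpi$ vanishing at the ends of its interval. For a $C^1$ target $F$, it states that
$$\mathbb E\big(\widehat F-F(t)\big)^2\ge\frac{(\mathbb EF'(t))^2}{\mathbb EI(t)+\int\varpi'^2/\varpi}.$$
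Give the $\theta_l$ independent cosine-squared priors on $[-\eta,\eta]$. Condition on the other coordinates, and apply the inequality to $\theta_l$ with
$$F=\langle g_\theta,g'v_l\rangle/\|g'v_l\|.$$
Sum over $l$ using Bessel's inequality. Letting $n\to\infty$ and then $\eta\to0$ gives $\liminf_n nD_n\ge\sum_l\|g'v_l\|^2/\mathcal I$.

For the shape, take $\theta=(t,0,\dots,0)$ with $t=\eta/\sqrt n$. For small $\eta$, Lemma B.2 with $w=0$ puts the data laws under $g$ and $g_\theta$ within total variation $1/2$. The shift $s$ that minimizes $\|g_\theta-g(\cdot+s)\|$ is $O(t)$ modulo the least period of $g$. So
$$g_\theta-g(\cdot+s)=g'\,(tv_1-s)+O(t^2).$$
This has norm at least $ct$, because $v_1$ is not constant. Le Cam's two-point bound says that parameters at distance $d$, whose data laws are within total variation $1/2$, force a worst-case squared error of at least $d^2/16$. It gives $D_n^{\rm sh}\ge c/n$.

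(c) This is a scaling calculation with (3), carried out in Appendix D. ∎

**Corollary 4.2.** *Let $\sigma=0$, let the spacing law be regular, and let $g$ be nonconstant. If $g$ has $b$ peaks, then $D_n(g,\epsilon)=o(1/n)$ for all small $\epsilon$. Otherwise, $D_n(g,\epsilon)\asymp1/n$ as $n\to\infty$, for every $\epsilon>0$.*

*Proof:* Having $b$ peaks is an open condition. In the first case, therefore, $\kappa(\cdot,0)$ vanishes on a ball about $g$, and Theorem 3.1(a) applies.

In the second case, the upper bound follows from (F2). For the lower bound, Theorem 4.1(b) shows that it is enough to find fields with $r<b$ arbitrarily close to $g$. If $g$ is not itself such a field, then $g'$ has a real zero $x_1$ of order $m\ge2$.

Take $h\in\mathcal T_b$ with $h'(x_1)\ne0$. As $t\to0$, the $m$ zeros of $g'+th'$ near $x_1$ have displacements asymptotic to the $m$th roots of $at$, for some real $a\neq0$. For a suitable sign of $t$, one of them is not real. Since there are at most $2b$ complex zeros per period, $g+th$ has $r<b$. ∎

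**Remark 2.** For Poisson sampling, and for all regular gamma laws, $\tau^2\mathcal I=1$. Then Theorems 3.1(a) and 4.1(b) match, and (5) is the exact optimal constant for noiseless samples. For other regular laws, the noiseless constant is determined here only within the factor $\tau^2\mathcal I$.

## V. Field estimation from peaks and troughs

The results above take $n\to\infty$ before $\sigma\to0$. The next theorem is uniform in the two parameters.

**Theorem 5.1.** *Let $g$ have $b$ peaks, with $g'(0)\ne0$, and let $\epsilon>0$ be small enough. Let the spacing law be regular. There is an $n_0$ such that, for all $n\ge n_0$ and all $\sigma\in[0,1]$,*
$$D_n(g,\epsilon)\asymp\frac\sigma n+\frac1{n^2},\qquad D_n^{\rm sh}(g,\epsilon)\asymp\frac{\sigma^{3/2}}n+\frac1{n^4}.$$
*A single estimate attains both upper bounds, and these do not require regularity.*

*Proof:* The estimate smooths the readings, takes their extreme values, and fits a field to them.

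*Coordinates.* Let $x_1,\dots,x_{2b}\in(0,1)$ be the critical points of $g$. Choose $a>0$ so that the intervals $[x_j-4a,x_j+4a]$ are disjoint, lie in $(0,1)$, and contain no zero of $g''$. For a small constant $\eta\le a/2$ and $n\ge1/\eta$, put
$$K_0=1+\lfloor\eta n\sigma\rfloor,\qquad K_1=1+\lfloor\eta n\sqrt\sigma\rfloor,$$
$$\gamma_0^2=\frac{K_0}{n^2}\asymp\frac\sigma n+\frac1{n^2},\qquad\gamma_1^2=\frac{K_1^3}{n^4}\asymp\frac{\sigma^{3/2}}n+\frac1{n^4}.$$

Let $F_Kf(x)=K^{-1}\sum_{k=1}^Kf(x+k/n)$. On $\mathcal T_b$, both $F_{K_0}$ and $F_{K_1}$ are within $C\eta$ of the identity. Take $\eta$ and $\epsilon_1$ small. Then, for $f\in\mathcal U(g,\epsilon_1)$, we have $|(F_{K_1}f)''|\ge c$ on the intervals above, and $F_{K_1}f$ has a critical point $y_j$ within $a/2$ of $x_j$. Define
$$\Phi_0(f)=F_{K_0}f(0),\qquad\Phi_j(f)=F_{K_1}f(y_j),\quad1\le j\le2b .$$
Because each $y_j$ is critical, the derivative of $\Phi=(\Phi_0,\dots,\Phi_{2b})$ is
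$$h\mapsto\big(F_{K_0}h(0),F_{K_1}h(y_1),\dots,F_{K_1}h(y_{2b})\big).$$
This is within $C(\eta+\epsilon_1)$ of evaluation at the $2b+1$ distinct points $0,x_1,\dots,x_{2b}$, which is invertible on $\mathcal T_b$. After reducing $\eta$ and $\epsilon_1$, integration along segments gives
$$\|f_1-f_2\|\le C\,|\Phi(f_1)-\Phi(f_2)|,\qquad f_1,f_2\in\mathcal U(g,\epsilon_1). \tag{8}$$

*Upper bounds.* Let $\widehat\Phi_0$ be the average of the first $K_0$ readings. If $x_j$ is a peak, let
$$\widehat\Phi_j=\max_{i:\,|i/n-x_j|\le a}\ \frac1{K_1}\sum_{k=1}^{K_1}Y_{i+k}.$$
Use the minimum if $x_j$ is a trough. Let $\widehat G$ be a measurable minimizer over $\mathcal U(g,\epsilon)$ of
$$\Gamma(f)=\gamma_0^{-2}\big(\widehat\Phi_0-\Phi_0(f)\big)^2+\gamma_1^{-2}\sum_{j=1}^{2b}\big(\widehat\Phi_j-\Phi_j(f)\big)^2 .$$
If a required reading is missing, set $\widehat G=g$.

No required reading is missing on the event $\mathcal E=\{\max_{i\le2n}|S_i-i/n|\le a/4\}$. By Appendix A, $\mathbb P(\mathcal E^c)=O(n^{-5})$. The loss is bounded, so $\mathcal E^c$ is negligible. Appendix E shows that, for the true field $f$,
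$$\mathbb E_f\big[\Gamma(f)\mathbf 1_{\mathcal E}\big]\le C. \tag{9}$$
Since $\Gamma(\widehat G)\le\Gamma(f)$, on $\mathcal E$ we have
$$|\Phi_0(\widehat G)-\Phi_0(f)|^2\le4\gamma_0^2\,\Gamma(f),\qquad\sum_{j\ge1}|\Phi_j(\widehat G)-\Phi_j(f)|^2\le4\gamma_1^2\,\Gamma(f).$$
As $\gamma_1\le C\gamma_0$, inequalities (8) and (9) give $\mathbb E\|\widehat G-f\|^2\le C\gamma_0^2$.

Next, because $g'(0)\ne0$, there is an $s$ with $|s|\le C\epsilon$ and $F_{K_0}f(s)=\Phi_0(\widehat G)$. For small $\epsilon$, the field $f(\cdot+s)$ lies in $\mathcal U(g,\epsilon_1)$. It has the same $\Phi_0$ as $\widehat G$, and the same $\Phi_j$ as $f$ for $j\ge1$. So (8) and (9) bound the shape distortion by $C\gamma_1^2$.

*Lower bounds.* Let $\beta=1$ for $D_n$ and $\beta=2$ for $D_n^{\rm sh}$. With a new small constant $\eta$, put
$$\delta=\eta\max\{\sigma^{1/\beta},1/n\},\qquad t=\eta\sqrt{\delta^{2\beta-1}/n}.$$
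Then $t^2$ has the claimed order, and $t\delta^{-\beta}\le\sqrt\eta$.

A field $f_1\in\mathcal U(g,\epsilon)$ will be constructed at distance at least $ct$ from $g$, in the relevant sense. It comes with a smooth periodic $v$ with $v(0)=0$, such that $v$ and $w=f_1\circ(\mathrm{id}+v)-g$ satisfy
$$\|v'\|_\infty\le Ct\delta^{-\beta},\quad\|v'\|^2\le Ct^2\delta^{1-2\beta},\quad\|w\|_\infty\le Ct,\quad|\{w\ne0\}|\le C\delta. \tag{10}$$
Given (10), the first term in Lemma B.2 is at most $C\sqrt\eta$. The second is at most $C\min\{\eta\delta^\beta/\sigma,\ n\delta\}\le C\eta$. For small $\eta$, the two-point bound then gives a distortion of at least $ct^2$.

For $\beta=1$, take
$$f_1=g(\cdot-t),\qquad v(x)=t\,\chi\big(\operatorname{dist}(x,\mathbb Z)/\delta\big).$$
Then $\|f_1-g\|\ge ct$, and (10) is immediate.

For $\beta=2$, take
$$f_1=g(0)+(1+t)\big(g-g(0)\big).$$
The functional $f\mapsto\|f-\int f\|$ is $1$-Lipschitz and invariant under shifts. So $f_1$ is at distance at least $t\|g-\int g\|$ from every shift of $g$.

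Let $\rho(x)$ be the distance from $x$ to the critical points of $g$, so that $|g'|\asymp\rho$. Since $t\le\sqrt\eta\,\delta^2$, the equation $f_1(\phi(x))=g(x)$ has a unique solution within $\rho(x)/2$ of $x$ whenever $\rho(x)>\delta/4$. This solution is smooth and fixes $0$. The mean-value theorem and the identity $\phi'=g'/\big((1+t)\,g'\circ\phi\big)$ give
$$|\phi(x)-x|\le Ct/\rho(x),\qquad|\phi'(x)-1|\le Ct/\rho(x)^2 .$$
Set $v=\chi(\rho/\delta)\,(\phi-\mathrm{id})$. Then $v=0$ where $\rho\le\delta/2$, and $|v'|\le Ct/\rho^2$ elsewhere. This gives the first two bounds in (10).

Also $w=0$ where $\rho\ge\delta$. Where $\rho<\delta$, we have $|v|\le Ct/\delta\le\delta$, and $|f_1'|\le C\delta$ between $x$ and $x+v(x)$. So $|w|\le Ct$, which completes (10). ∎

**Remark 3.** The center $g$ need not be known. Cover a compact set of fields satisfying the hypotheses by finitely many balls $\mathcal U(g_i,\epsilon_i/3)$, where each $\epsilon_i$ is admissible in the theorem. Use the estimate for a center with $\|\widetilde G-g_i\|\le2\epsilon_i/3$, or for $g_1$ if there is none. By (F2), such a center exists and $f\in\mathcal U(g_i,\epsilon_i)$, except with probability $O(n^{-5})$. Both upper bounds therefore hold uniformly on the compact set.

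**Remark 4.** With known locations, the distortion has order $\sigma^2/n$. The exponents $1$ and $3/2$ come from the choice of window. Averaging over a length $\delta$ leaves noise variance $\sigma^2/(n\delta)$. The drift adds variance of order $\delta/n$ at the start of the path, but only $\delta^3/n$ at a peak, where the slope is $O(\delta)$.

## VI. A worked example

Let $b=2$ and $g(x)=\sin2\pi x+\mu\sin4\pi x$, with $\mu\ge0$. Writing $y=\cos2\pi x$,
$$g'=2\pi(4\mu y^2+y-2\mu).$$
If $\mu>1/2$, both roots in $y$ lie in $(-1,1)$, and $g$ has two peaks. Without noise, the field is then recovered with distortion of order $n^{-2}$, and its shape with distortion of order $n^{-4}$.

If $\mu<1/2$, write $\mu=k/(2-4k^2)$ with $0\le k<1/2$. Then
$$g'=\frac{2\pi\,(y-k)(1+2ky)}{1-2k^2}.$$
The space $V_g$ is spanned by $\sin(2\pi x)/(1+2ky)$ and $(1-y)/(1+2ky)$. These are orthogonal in $H$, with squared norms $2\pi^2(1-4k^2)^{-3/2}$ and $2\pi^2(1+2k)^2(1-4k^2)^{-5/2}$. Formula (5) becomes
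$$\kappa(g,0)=\tau^2\,\frac{(2+k-4k^2-4k^3)\,(1-2k)^{3/2}(1+2k)^{1/2}}{(1-2k^2)^2}.$$
The floor is $2\tau^2$ for the pure sinusoid. It vanishes like $(1/2-\mu)^{3/2}$ as the second peak is about to form.

## VII. Concluding remarks

The cost of unknown locations is governed by the critical points of the field. To first order, noiseless data reveal the drift except for its component in $V_g$. That component carries the field to another field in the same band, and it produces the floor (5). A field with $b$ peaks has no such component, and its optimal distortion follows the faster laws of Theorem 5.1.

Two questions are left open. What is the exact noiseless constant when the spacing law is not gamma? What replaces the count of peaks for a planar field sampled along a curve?

## Appendix A: Fluctuations of the sampling grid

Let $\Delta=\max_{i\le2n}|S_i-i/n|$. The Doob and Marcinkiewicz–Zygmund inequalities show that $\sqrt n\,\Delta$ has bounded moments of every order. In particular, for fixed $a>0$, $\mathbb P(\Delta>a)$ decays faster than any power of $n$.

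On $\{\Delta\le1/4\}$, the inequalities $S_M\le1<S_{M+1}$ give $|M/n-1|\le\Delta+1/n$. Hence $|S_i-i/M|\le2\Delta+1/n$ for $i\le M$. Off this event, $|S_i-i/M|\le1$. With $B_n=0$ when $M=0$, this proves the moment bound in (F1).

The following is Theorem 24.1 of [13]. Suppose the rows of a deterministic array have sum $0$, sum of squares $1$, and largest absolute entry tending to $0$. Then the partial-sum process of a uniformly permuted row converges in law to a Brownian bridge.

Given $M$ and the unordered values $\xi_1,\dots,\xi_M$, their order is uniform. With $\bar\xi$ denoting their average,
$$\sqrt n\Big(S_i-\frac iM\Big)=\frac1{\sqrt n}\sum_{l\le i}(\xi_l-\bar\xi)-\frac iM\sqrt n\,(1-S_M).$$
The last term is at most $\xi_{M+1}/\sqrt n$ in magnitude. Almost surely,
$$\frac Mn\to1,\qquad\frac1n\sum_{l\le M}(\xi_l-\bar\xi)^2\to\tau^2,\qquad\frac1{\sqrt n}\max_{l\le M+1}\xi_l\to0 .$$
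So the conditional law of $B_n$ on $L^2$ tends almost surely to the law of $\tau B$. By convexity of the bounded-Lipschitz metric, the law given $M$ alone does so in probability. Strassen's coupling theorem, applied for each value of $M$, completes (F1).

For $\psi\in\mathcal T_N$ and $M>2N$, the $M$-point Riemann sums of $f\psi$ and $\psi^2$ are exact. Hence
$$\zeta_n(\psi)=\frac1M\sum_i(f'\psi B_n)\Big(\frac iM\Big)+\frac{\sigma\sqrt n}M\sum_iZ_i\,\psi\Big(\frac iM\Big)+O\Big(\frac{\|B_n\|_\infty^2}{\sqrt n}\Big).$$
The first term converges in law to $\tau\langle\psi,f_\infty'B\rangle$. Given the locations, the second is centered normal with variance $\sigma^2(n/M)\|\psi\|^2$. The event $\{\Delta>1/4\}$ contributes $o(1)$ to each moment, since $L(\psi)$ has bounded moments. Together with (1), this proves (F2).

## Appendix B: Information carried by a warp

The spacing law is regular throughout this appendix. Let $\nu$ be the renewal measure of the $\xi_i$, including its atom at $0$. Away from $0$, it has density $p+p*p*\nu$. This density is bounded, because $\nu$ has bounded mass on unit intervals and
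$$p*p(x)\le2\|p\|_\infty\,\mathbb P(\xi_1\ge x/2),$$
where the right side is decreasing and integrable. Thus, for $F\ge0$,
$$\mathbb E\sum_{i=1}^MF(S_i)\le Cn\int_0^1F. \tag{11}$$

**Lemma B.1.** *Let $\phi_t$ be a smooth family of warps, and let $v=(\partial_t\phi_t)\circ\phi_t^{-1}$. The observation $U=(\phi_t^{-1}(S_i))_{1\le i\le M+1}$ has a centered score, and its Fisher information satisfies*
$$I(t)\le C\big(n\|v'\|^2+\|v'\|_\infty^2\big).$$
*Moreover, $I(t)/n\to\mathcal I\|v'\|^2$, uniformly over $v$ bounded in $C^2$.*

*Proof:* On $\{0=u_0<u_1<\dots<u_m\le1<u_{m+1}\}$, the density of $U$ is
$$\mathcal L_t(u)=\prod_{i=1}^{m+1}n\,p\big(n[\phi_t(u_i)-\phi_t(u_{i-1})]\big)\,\phi_t'(u_i).$$
Its square root is $C^1$ in $t$. The score is $\sum_{i=1}^{M+1}\Lambda(S_{i-1},\xi_i)$, where
$$\Lambda(s,x)=(\ell(x)-1)\,\frac nx\int_s^{s+x/n}v'+v'(s+x/n).$$
The product $p(x)\Lambda(s,x)$ is the $x$-derivative of $np(x)[v(s+x/n)-v(s)]$. The latter tends to $0$ at $x=0$ and along a sequence $x\to\infty$. So $\mathbb E\Lambda(s,\xi_1)=0$.

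The score is therefore a stopped sum of martingale differences, and
$$I(t)=\mathbb E\sum_{i=0}^M\iota(S_i),\qquad\iota(s)=\mathbb E\Lambda(s,\xi_1)^2 .$$
Clearly $\iota\le C\|v'\|_\infty^2$. Jensen's inequality and periodicity give $\int_0^1\iota\le C\|v'\|^2$. The first claim now follows from (11).

If $v$ is bounded in $C^2$, then
$$|\Lambda(s,x)-\ell(x)v'(s)|\le C(1+|\ell(x)|)\min\{1,x/n\}.$$
By dominated convergence, $\iota\to\mathcal I\,v'^2$ uniformly. The elementary renewal theorem, applied on a fine partition of $[0,1]$, gives the second claim. ∎

**Lemma B.2.** *Let $v$ be smooth and periodic, with $v(0)=0$ and $\|v'\|_\infty\le1/2$. Let $w=f_1\circ(\mathrm{id}+v)-g$ on $[0,1]$. The total variation distance between the data laws under $f_1$ and $g$ is at most*
$$C\big(n\|v'\|^2+\|v'\|_\infty^2\big)^{1/2}+C\min\Big\{\frac{\sqrt n\,\|w\|}\sigma,\ n\,|\{w\ne0\}|\Big\},$$
*where the first entry of the minimum is omitted if $\sigma=0$.*

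*Proof:* Let $\phi_t=\mathrm{id}+tv$. Under $f_1$, the readings are $(g+w)(U_i)+\sigma Z_i$, with $U_i=\phi_1^{-1}(S_i)$. Replacing $U$ by $S$ changes their law by at most
$$\big\|\sqrt{\mathcal L_1}-\sqrt{\mathcal L_0}\big\|_{L^2}\le\frac12\int_0^1\sqrt{I(t)}\,dt .$$
Since $1/2\le\phi_t'\le3/2$, Lemma B.1 bounds this by the first term.

It remains to remove $w$. Given the locations, this costs at most $\big(\sum_iw(S_i)^2\big)^{1/2}/(2\sigma)$ in total variation, and it costs nothing if every $w(S_i)$ is zero. Inequality (11) gives the second term. ∎

## Appendix C: Warps that preserve the bandwidth

Fix $u\in\mathcal T_{b-r}$ with $u(0)=0$. Starting from (6), evolve $x_1,\dots,x_{2r}$ and $q$ by
$$\dot x_j=-\frac{u(x_j)}{q(x_j)},\qquad\dot q(x)=u'(x)+\sum_{j=1}^{2r}\pi\cot\pi(x-x_j)\Big[u(x)-\frac{u(x_j)}{q(x_j)}\,q(x)\Big].$$
Each bracket lies in $\mathcal T_{b-r}$ and vanishes at $x_j$. Its product with the cotangent therefore lies in $\mathcal T_{b-r}$ too. So this is a smooth ordinary differential equation on the open subset of $\mathbb R^{2r}\times\mathcal T_{b-r}$ where $q$ has no real zero. Coincident $x_j$ are allowed. For small $u$, the solution exists for $0\le t\le1$.

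Let $\omega_t=\prod_j\sin\pi(x-x_j(t))$. The terms containing $u(x_j)/q(x_j)$ cancel in the derivative of $\omega_tq_t$, leaving
$$\partial_t(\omega_tq_t)=\omega_tu'+\omega_t'u=(\omega_tu)'.$$
Define $f_t=g+\int_0^t\omega_su\,ds$, which lies in $\mathcal T_b$. Then $f_t'=\omega_tq_t$, and so $\partial_tf_t=f_t'\,u/q_t$.

Let $\varphi_t$ be the flow of the periodic vector field $-u/q_t$. It is a warp, because $u(0)=0$. The chain rule gives $\partial_t(f_t\circ\varphi_t)=0$, so $f_1\circ\varphi_1=g$.

Now take $u=\sum_l\theta_l\,q\,v_l$, with $q$ as in (6), and set $g_\theta=f_1$ and $\phi_\theta=\varphi_1$. They depend smoothly on $\theta$. Since $\omega_t=\omega+O(|\theta|)$ and $q_t=q+O(|\theta|)$, their derivatives at $0$ are those in (7).

## Appendix D: Proof of Theorem 4.1(c)

Let $x_j$, $j\ge1$, be the distinct zeros of $g'$ in $(0,1)$, with orders $m_j$, and put $x_0=0$. Consider the functionals
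$$h\mapsto h^{(k)}(x_j),\qquad 0\le k<m_j\ \text{ for }j\ge1,\qquad 0\le k\le m_0\ \text{ for }j=0. \tag{12}$$
There are $2b+1$ of them. A nonzero $h\in\mathcal T_b$ has at most $2b$ zeros per period, so they form a basis of the dual space.

*Upper bound.* For one such pair $(j,k)$, choose $\varphi\in C_c^\infty(0,1)$ with $\int y^l\varphi(y)\,dy=k!\,\mathbf 1_{l=k}$ for $0\le l\le m_j$. Put
$$\delta=\sigma^{1/(m_j+1)},\qquad\psi(x)=\delta^{-k-1}\varphi\big((x-x_j)/\delta\big).$$
By Taylor's formula,
$$\langle\psi,h\rangle=h^{(k)}(x_j)+O\big(\delta^{m_j+1-k}\|h\|\big),\qquad h\in\mathcal T_b. \tag{13}$$
The primitive $\Psi$ in (1) is zero before the window $[x_j,x_j+\delta]$, is $O(\delta^{m_j-k})$ on it, and equals $\langle\psi,g'\rangle$ after it. For $j\ge1$, this last constant is $O(\delta^{m_j+1-k})$ by (13). For $j=0$, it can be subtracted in (1). In both cases,
$$Q_{g,\sigma}(\psi)\le C\big(\sigma^2\delta^{-2k-1}+\delta^{2(m_j-k)+1}\big)\le C\delta^{2(m_j-k)+1}.$$
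This is at most $C\sigma^{3/(m_j+1)}$ for $j\ge1$, and at most $C\sigma^{1/(m_0+1)}$ for $j=0$.

By (13), the projections $P\psi$ converge to a basis of $\mathcal T_b$ as $\sigma\to0$. Each vector of the fixed orthonormal basis is thus a combination of them with bounded coefficients. Since $Q_{g,\sigma}^{1/2}$ is a seminorm, the upper bound follows.

*Lower bound.* Let $h\in\mathcal T_b$ and $v\in H$. If $P\psi=e_k$, then
$$\langle e_k,h\rangle=\langle\psi,h-g'v\rangle+\langle A^*\psi,v\rangle_H .$$
The Cauchy–Schwarz inequality and summation over $k$ give
$$\kappa(g,\sigma)\ge\frac{\|h\|^2}{\sigma^{-2}\|h-g'v\|^2+\tau^{-2}\|v'\|^2}. \tag{14}$$

First take $h=g'$, $\delta=\sigma^{1/(m_0+1)}$ and $v=\chi(\operatorname{dist}(x,\mathbb Z)/\delta)$. The denominator in (14) is at most
$$C\big(\sigma^{-2}\delta^{2m_0+1}+\delta^{-1}\big)\le C\delta^{-1}.$$

Next, let $x_j\in(0,1)$ have order $m$. Choose $h$ with $h^{(m-1)}(x_j)=1$ and all other functionals in (12) zero. Then $h/g'$ vanishes at $0$ and $1$, and it is smooth on $[0,1]$ except for a simple pole at $x_j$. Take $\delta=\sigma^{1/(m+1)}$ and $v=\chi((x-x_j)/\delta)\,h/g'$. The denominator is at most
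$$C\big(\sigma^{-2}\delta^{2m-1}+\delta^{-3}\big)\le C\delta^{-3}.$$
These two choices give the two terms of the lower bound.

## Appendix E: Mean-squared error of the extreme values

This appendix proves (9). For the analysis, define $Y_i$ for all $i\ge1$, using the periodicity of $f$. For a window length $K$ and an index $l\ge0$, let
$$R_l=1+K^{-1/2}\max_{k\le2K}\Big(\Big|\sum_{i=1}^k(\xi_{l+i}-1)\Big|+\Big|\sum_{i=1}^kZ_{l+i}\Big|\Big).$$
It is independent of $S_l$, and each of its moments is bounded uniformly in $K$.

*The initial value.* With $K=K_0$, we have $\sigma\le CK_0/n$. So
$$|\widehat\Phi_0-\Phi_0(f)|\le CR_0\big(\sqrt{K_0}/n+\sigma/\sqrt{K_0}\big)\le C\gamma_0R_0 .$$

*Windows near a peak.* Troughs are symmetric, so let $x_j$ be a peak. Write $K=K_1$, $\delta=K/n$, $\bar f=F_Kf$ and $y=y_j$. Then
$$\gamma_1=\delta^2/\sqrt K,\qquad n^{-2}\le\gamma_1\le\delta^2,\qquad\sigma\le C\delta^2 .$$
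Put $\bar Y_i=K^{-1}\sum_{k=1}^KY_{i+k}$ and $d_l=|S_l-y|/\delta$.

Let $l\le i<l+K$ and $0\le k\le K$. The points $S_{i+k}$ and $S_i+k/n$ are within $3R_l\delta$ of $S_l$, and within $2R_l\sqrt K/n$ of each other. Also $|f'(x)|\le C(|x-y|+\delta)$, because $\bar f'(y)=0$. The averaged noise is at most $2\sigma R_l/\sqrt K$. Therefore
$$|\bar Y_i-\bar f(S_i)|\le C\gamma_1R_l\,(d_l+R_l). \tag{15}$$

*Overestimation.* On $\mathcal E$, every index in the search range has $|S_i-x_j|\le2a$. By strong concavity and $\gamma_1\le\delta^2$,
$$\bar f(S_i)-\bar f(y)\le-c\gamma_1\frac{(S_i-y)^2}{\delta^2}\le-c\gamma_1\Big(\frac{d_l^2}2-9R_l^2\Big).$$
With (15), this gives $\bar Y_i-\bar f(y)\le\gamma_1(CR_l^2-cd_l^2)$. Since $R_l\ge1$,
$$(CR_l^2-cd_l^2)_+^2\le\frac{C'R_l^6}{1+d_l^2}.$$
Bound the maximum by a sum over the blocks $l=0,K,2K,\dots$, and use the independence of $R_l$ and $S_l$:
$$\mathbb E\big[(\widehat\Phi_j-\bar f(y))_+^2\mathbf 1_{\mathcal E}\big]\le C\gamma_1^2\sum_{l=0,K,2K,\dots}\mathbb E\,\frac1{1+d_l^2}.$$
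Along these blocks, $S_l/\delta$ is a random walk with positive steps of mean $1$ and second moment at most $1+\tau^2$. By the Paley–Zygmund inequality, a step exceeds $1/2$ with probability at least $1/(4+4\tau^2)$. So the expected number of visits to any unit interval is bounded uniformly in $K$. The last sum is therefore at most $C$.

*Underestimation.* Let $T=\min\{i:S_i\ge y\}$, and let $X=n(S_T-y)$ be the overshoot. The renewal measure has bounded mass on unit intervals, so
$$\mathbb P(X>x)\le C\sum_{k\ge0}\mathbb P(\xi_1>x+k).$$
Thus all moments of $X$ are bounded. Since $T$ is a stopping time, $R_T$ has the law of $R_0$.

On $\mathcal E$, we have $|T/n-x_j|\le3a/4+1/n$, so $T$ is in the search range once $n\ge4/a$. Use (15) with $i=l=T$, together with $d_T\le X$ and $n^{-2}\le\gamma_1$:
$$\bar f(y)-\widehat\Phi_j\le\bar f(y)-\bar Y_T\le C\gamma_1\big(X^2+R_T(X+R_T)\big).$$
The right side has second moment at most $C\gamma_1^2$. This proves (9).
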